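\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Consistency and Convergence Rates for the\\ Iterative Nearest Neighbor Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class frequencies often change between training and deployment. Domain adaptive bagging corrects for this by repeatedly resampling $n$ training points, guided by the nearest neighbors of $m$ unlabeled test points. This article determines when the resulting sample follows the test distribution. For $m\gg\log n$, any number of classes and any fixed number of neighbors, the sampler is consistent in every identifiable model if and only if the number of iterations satisfies $1+m/n\ll T\ll n+m$. No smoothness is needed. We give a finite sample bound that decays as $T^{-\gamma}$, where $\gamma$ is the smallest eigenvalue of the nearest neighbor confusion matrix, and we show that this exponent is exact for two classes and one neighbor. The same range of $T$ makes the bagged one nearest neighbor rule Bayes consistent for the test distribution.
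\end{abstract}

\section{Introduction}
A classifier is often used on a population in which the classes occur with different frequencies than in its training data. When the features have the same distribution within each class, this is called \emph{label shift}. A natural remedy is to resample the training data until they resemble the new population.

Most of the literature first estimates the new class proportions. \citet{saerens} do so with an EM algorithm, whose estimate is consistent given a calibrated classifier with an invertible confusion matrix \citep{garg}; see \citet{lecestre} for robustness. Moment methods attain the parametric rate given a classifier or feature map that distinguishes the classes \citep{lipton,dussap}. \citet{maity} find the minimax classification rate for smooth densities.

\citet{liu} avoid the preliminary estimate by using an iterative nearest neighbor sampler. Their main result, Theorem 3.2, treats two classes and one neighbor. It asserts that, in the limit of many iterations, the output is an independent sample from the test distribution. We know of no later analysis of this sampler, and the results above do not apply to it. The assertion also needs correction. For fixed data, repeated resampling eventually leaves at most one distinct point in each class. Their proof treats every resample as a fresh independent sample, which leads to the EM recursion. Duplicating a point does not change any nearest neighbor, so that recursion describes only the first step.

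This article analyzes the actual sampler, for any number of classes and any fixed number of neighbors. We give a necessary and sufficient condition for consistency, assuming only identifiability of the model. We then show that convergence is polynomial in the number of iterations, identify the exponent, and derive consequences for prediction.

\section{Domain Adaptive Bagging}
\subsection{Notation and Preliminaries}
We observe $n$ labeled training points and, independently, $m$ unlabeled test points. Observations are independent and identically distributed within each group. Class $\ell\in\{1,\dots,L\}$ has Lebesgue density $f_\ell$ on $\mathbb R^d$. Its probability is $p_\ell>0$ in the training population and $q_\ell\ge0$ in the test population. Let $Q$ be the joint law of a test point and its label, and let $S=\{\ell:q_\ell>0\}$. Distances are measured in any fixed norm.

For $w\in\mathbb R^L$ write $|w|=\sum_\ell|w_\ell|$ and $f_w=\sum_\ell w_\ell f_\ell$. The model is \emph{identifiable} if $q$ is the only probability vector $w$ with $f_w=f_q$ almost everywhere. Otherwise the law of the data does not determine $q$. The test posterior is $\eta_\ell=q_\ell f_\ell/f_q$. For $w\ge0$ that is positive on $S$, the population EM map is
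\[
M_\ell(w)=\int_{\{f_q>0\}}\frac{w_\ell f_\ell}{f_w}\,f_q .
\]

\subsection{Methodology}
Fix $k\ge1$ and let $n\ge\max(k,2)$. The sampler of \citet{liu} starts from the training sample $\cD^{(0)}$. It forms $\cD^{(t+1)}$ by doing the following $\lceil n/m\rceil$ times for each test point, independently.
\begin{enumerate}
\item Choose uniformly one of the $k$ nearest neighbors of the test point in $\cD^{(t)}$, counting multiplicity, and read its label.
\item Add to $\cD^{(t+1)}$ a copy of a uniformly chosen member of $\cD^{(t)}$ with that label.
\end{enumerate}
The output is $\cD^{(T)}$, where $T\ge1$. Put
\[
N=m\lceil n/m\rceil,\qquad \nu=N/n,\qquad J=N/T .
\]
Each resample has size $N$, and $\max(n,m)\le N<n+m$. Let $N_\ell(t)$ be the size of class $\ell$ in $\cD^{(t)}$, and let $s_\ell(t)$ be its number of \emph{distinct} points. Write $n_\ell=N_\ell(0)$, and $\pi_\ell(t)=N_\ell(t)/N$ for $t\ge1$.

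The following informal picture guides the proofs. Each class evolves as a Wright--Fisher population, whose effective size is the harmonic mean of its past sizes \citep{sjodin}. Hence $s_\ell(t)\approx2Nh_\ell(t)/t$, where $h_\ell(t)$ is the harmonic mean of $\pi_\ell(1),\dots,\pi_\ell(t)$. Once multiplicities exceed $k$, the neighbor search sees only distinct points, and so
\[
\pi(t+1)\approx M\{h(t)\}.
\]
The difficulty is that the class sizes depend on which points have survived. We handle this feedback with the lookdown construction of \citet{donnelly} and a discrete version of the fixation line of \citet{pfaffelhuber} and \citet{henard}.

\section{Theoretical Results}
\subsection{Consistency of the sampler}
Call the sampler \emph{consistent} if, for every fixed $r$, the joint law of $r$ uniform draws with replacement from $\cD^{(T)}$ converges to $Q^{\otimes r}$ in total variation. This law includes the randomness of the data. Drawing without replacement gives an equivalent definition.

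\begin{theorem}\label{thm:main}
Fix $L\ge2$ and $k\ge1$. Let $m$ and $T$ depend on $n$, with $m/\log n\to\infty$ as $n\to\infty$. The sampler is consistent in every identifiable model if and only if
\begin{equation}\label{eq:window}
J\to\infty\quad\text{and}\quad J/n\to0,
\qquad\text{that is,}\qquad 1+m/n\ll T\ll n+m .
\end{equation}
Under \eqref{eq:window}, $\pi(T)\to q$ and $s(T)/(2J)\to q$ in probability in every identifiable model. If $J\not\to\infty$, the sampler is consistent in no model.
\end{theorem}

Classes may be absent from the test population, and the densities may be unbounded or have different supports. For $L=2$, identifiability says only that the two class distributions differ, whereas \citet{liu} require $f_1(X)\ne f_2(X)$ almost surely under $f_1$. Independence cannot extend to the whole output, which contains only about $2J$ distinct points.

\subsection{Rate of convergence}
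\begin{assumption}\label{as:1}
The model is identifiable, every $q_\ell$ is positive, and $\int\min(f_\ell,f_j)>0$ for some $\ell\ne j$.
\end{assumption}

Let $A_{\ell j}=\int f_\ell\eta_j$. This is the limiting confusion matrix of the nearest neighbor rule under $Q$. Assumption~\ref{as:1} makes the densities linearly independent. Thus $A$ is stochastic, differs from the identity, and is self-adjoint and positive definite for the inner product $\sum_\ell q_\ell u_\ell v_\ell$. Its smallest eigenvalue $\gamma$ lies in $(0,1)$. For two classes, $\gamma=1-\int f_1f_2/f_q$.

Take $s_j$ independent points from each class $j$, and let $\varphi_\ell(s)$ be the probability that the nearest of them to a test point has label $\ell$. The nearest neighbor bias is
\[
b(x)=\sup\{|\varphi(s)-M(s)|:\ |s|\ge x,\ s_\ell\ge q_\ell|s|/2\text{ for all }\ell\}.
\]
Lemma~\ref{lem:nn} shows that $b(x)\to0$ as $x\to\infty$ for all densities. It also gives $b(x)=O(x^{-\alpha/d})$ under the next assumption, which is used only where stated.

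\begin{assumption}\label{as:2}
The densities are supported on $[0,1]^d$, where they are bounded away from zero and H\"older continuous with exponent $\alpha\in(0,1]$.
\end{assumption}

Fix any $\kappa\in(0,1/2)$ and put $\omega=J^{-\kappa}+b(J)+(\log n/m)^{1/2}$. Below, $c$ and $C$ are positive constants that may depend on the model, $k$ and $\kappa$.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{as:1} holds.

(a) For all $n,m,T$,
\[
\E|\pi(T)-q|\le C\{(\nu/T)^{\gamma}+\omega\}.
\]

(b) Let $L=2$, $k=1$ and $p\ne q$. If $T/\nu\to\infty$ and $\omega=o\{(\nu/T)^\gamma\}$, then with probability tending to one
\[
c(\nu/T)^\gamma\le|\pi(T)-q|\le C(\nu/T)^\gamma .
\]
\end{theorem}

When $m/\log n\to\infty$, the conditions on $T$ in (b) hold whenever $T/\nu$ grows slowly enough. The EM recursion would predict geometric convergence with ratio $1-\gamma$.

Iterating also adds noise. Let $P_Tg$ be the average of $g(x,y)$ over $\cD^{(T)}$, and let $Qg$ be its mean under $Q$.

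\begin{theorem}\label{thm:clt}
Suppose Assumption~\ref{as:1} and \eqref{eq:window} hold, and $m/\log n\to\infty$. For bounded measurable $g$,
\[
J^{1/2}\Big\{P_Tg-\sum_\ell\pi_\ell(T)\int g(x,\ell)f_\ell(x)\,dx\Big\}
\]
converges in law to a centered normal variable with variance $\sum_\ell q_\ell\var_{f_\ell}\{g(X,\ell)\}$.
\end{theorem}

Balancing the two effects gives the best exponent the sampler can achieve.

\begin{corollary}\label{cor:best}
Suppose Assumption~\ref{as:1} holds, $L=2$, $k=1$, $p\ne q$, $m\ge n$ and $b(x)=O(x^{-1/2})$. Let $\varepsilon>0$. If $T=\lceil\nu n^{1/(1+2\gamma)}\rceil$, then
\[
P_Tg-Qg=O_P(n^{-\gamma/(1+2\gamma)+\varepsilon})
\]
for every bounded $g$. Conversely, there are bounded $g_1,g_2$ such that, for every sequence $T$,
\[
\liminf_n\ \pr\Big(\max_{i=1,2}|P_Tg_i-Qg_i|\ge n^{-\gamma/(1+2\gamma)-\varepsilon}\Big)>0 .
\]
\end{corollary}

The condition on $b$ holds, for example, under Assumption~\ref{as:2} with $\alpha=1$ and $d\le2$. The exponent $\gamma/(1+2\gamma)$ is always below $1/3$.

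\subsection{Prediction error of the ensemble}
Run the sampler $B$ times on the same data and fit the one nearest neighbor rule to each output. Let $C^{DA}$ be the plurality vote. Let $\mathcal E$ be its expected misclassification probability under $Q$, minus the Bayes risk.

\begin{theorem}\label{thm:risk}
(a) In every identifiable model, $\mathcal E\to0$ if \eqref{eq:window} holds, $m/\log n\to\infty$ and $B\to\infty$.

(b) If $k=1$ and Assumptions~\ref{as:1} and~\ref{as:2} hold, then
\[
\mathcal E\le C\big\{(J/n)^{\min(\gamma,1/2)}+J^{-\min(\kappa,\alpha/d)}+(\log n/m)^{1/2}+B^{-1/2}\big\}.
\]
\end{theorem}

Theorem 3.3 of \citet{liu} bounds the excess risk of the ensemble by twice that of one member. It cannot give (a), because a single nearest neighbor rule is generally inconsistent. Without shift, bagging is known to repair that rule when the subsamples are small \citep{hall,biau}. Here the iteration does the subsampling.

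If $\gamma\ge1/2$, $d>2\alpha$, $B\ge n$ and $T=\lceil\nu n^{2\alpha/(2\alpha+d)}\rceil$, part (b) gives
\[
\mathcal E=O\{n^{-\alpha/(2\alpha+d)}+(\log n/m)^{1/2}\}.
\]
Up to the logarithm, this has the order of the minimax rate of \citet{maity} with margin exponent zero, although our constant depends on the model.

\section{Discussion}
The number of iterations acts as a smoothing parameter, and small changes in the class proportions do not show that it is large enough. For example, let $k=1$, let all $q_\ell$ be positive, and let $m\gg n\log n$. With probability tending to one, the first step retains every training point, so $\pi(2)=\pi(1)$. A rule that stops when the proportions stabilize then halts long before the range \eqref{eq:window}.

For estimating $q$ alone, the moment methods cited above are faster than the bounds proved here. Two questions about the sampler remain open. Our lower bound on the rate covers only two classes and one neighbor. We have also kept $k$ fixed; if $k$ is much larger than $T$, multiplicities matter and convergence may be faster.

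\appendix
\section{Appendix: Main Proofs}
Write $\theta=J^{-\kappa}$, and write $\|\cdot\|_r$ for the $L^r$ norm. We use two inequalities from \citet{burkholder}. Let $r\ge2$, let $Z$ be a martingale for $(\cF_u)$ with $Z_0=0$ and differences $d_u=Z_{u+1}-Z_u$, and let $D_u\ge0$. Then
\begin{gather}
\E\sup_t|Z_t|^r\le C_r\Big[\E\Big\{\sum_u\E(d_u^2\mid\cF_u)\Big\}^{r/2}+\sum_u\E|d_u|^r\Big],\label{eq:ros}\\
\Big\|\sum_u\E(D_u\mid\cF_u)\Big\|_r\le C_r\Big\|\sum_uD_u\Big\|_r.\label{eq:comp}
\end{gather}
For $\ell\in S$ and $w\ge0$ put $R_\ell(w)=\int_{\{f_\ell>0\}} f_\ell f_q/f_w\in(0,\infty]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
1/R_\ell(w)\le\int_{\{f_\ell>0\}} f_\ell f_w/f_q\le|w|/q_\ell .
\end{equation}
Thus $M_\ell(w)=w_\ell R_\ell(w)\ge q_\ell w_\ell/|w|$. The map $M$ is invariant under scaling, and is continuous by dominated convergence.

\subsection{Nearest neighbor frequencies}
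List the training points of class $\ell$ in uniformly random order, and extend the list by fresh draws from $f_\ell$ to $X_{\ell,1},X_{\ell,2},\dots$. These arrays are independent of the class counts and the test data. Put
\[
\cX(s)=\{X_{\ell,i}:i\le s_\ell,\ \ell\le L\},\qquad
\cK_\delta=\{s\ne0:s_\ell\ge\delta|s|\text{ for }\ell\in S\}.
\]
Let $\Phi_{\ell,i}(s)$ be the fraction of test points whose nearest neighbor in $\cX(s)$ is one of $X_{\ell,1},\dots,X_{\ell,i}$, and put $\Phi_\ell(s)=\Phi_{\ell,s_\ell}(s)$. Let $\varphi_\ell(s,x)$ be the probability that the nearest neighbor of $x$ in $\cX(s)$ has label $\ell$.

\begin{lemma}\label{lem:nn}
(a) As $|s|\to\infty$ in $\cK_\delta$, we have $\int|\varphi_\ell(s,\cdot)-s_\ell f_\ell/f_s|f_q\to0$. Under Assumption~\ref{as:2} this integral is $O(|s|^{-\alpha/d})$.

(b) Let $1\le J\le n$. With probability at least $1-C_\delta/J$,
\[
|\Phi_{\ell,i}(s)-(i/s_\ell)\varphi_\ell(s)|\le\theta+C(\log n/m)^{1/2}
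\]
for all $s\in\cK_\delta$ with $\delta J\le|s|\le n$, all $\ell$, and all $1\le i\le s_\ell$.
\end{lemma}

\begin{proof}
(a) We may assume $s/|s|\to w$. Let $x$ be a Lebesgue point of all the densities with $f_q(x)>0$, so that $f_w(x)>0$. Let $v_\ell$ be the volume of the largest open ball about $x$ containing no class $\ell$ point. The $v_\ell$ are independent, and $\pr(|s|v_\ell>v)\to\exp\{-w_\ell f_\ell(x)v\}$. Hence $\varphi_\ell(s,x)\to w_\ell f_\ell(x)/f_w(x)$, and dominated convergence applies.

Under Assumption~\ref{as:2}, let $F_\ell(y)$ be the $f_\ell$ mass of the ball of radius $y$ about $x$, and let $v(y)$ be the volume of its intersection with the cube. Given that the nearest neighbor is at distance $y$, its label probabilities are proportional to
\[
\frac{s_\ell}{1-F_\ell(y)}\frac{dF_\ell}{dv}(y)=s_\ell f_\ell(x)\{1+O(y^\alpha)\},
\]
where the expansion holds for $y$ below a constant. That distance exceeds $y$ with probability at most $\exp(-c|s|y^d)$. Integration gives the bound.

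(b) Let $\bar\Phi$ be the conditional mean of $\Phi_{\ell,i}(s)$ given the arrays. Exchangeability gives $\E\bar\Phi=(i/s_\ell)\varphi_\ell(s)$. Replacing one point changes $\bar\Phi$ by at most the sum of the $f_q$ masses of the Voronoi cells of the old and new points.

We bound these masses by the cone argument of \citet{stone}. Cover the unit sphere by finitely many sets of diameter less than one. If $y,z$ lie in the cone over one such set and $0<\|y\|\le\|z\|$, then $\|z-y\|<\|z\|$. Center the cones at a sample point and fix $j\in S$. Within each cone, the cell extends no farther than the nearest other class $j$ point in that cone. The $f_j$ mass of this region exceeds $v$ with probability at most $(1-v)^{s_j-1}$. The $f_q$ mass of a cell therefore has $L^r$ norm at most $C_{r,\delta}/|s|$.

Applying \eqref{eq:ros} to the Doob martingale gives $\|\bar\Phi-\E\bar\Phi\|_r\le C_{r,\delta}|s|^{-1/2}$. The probability of any deviation larger than $\theta$ is thus at most $C_{r,\delta}\sum_{j\ge\delta J}j^{L-r/2}J^{\kappa r}$, which is $O(1/J)$ for large $r$. Finally, Hoeffding's inequality and a union bound over $O(n^{L+1})$ indices control $\Phi_{\ell,i}(s)-\bar\Phi$, with failure probability $O(1/n)$.
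\end{proof}

\subsection{Counting the surviving points}
Fix a class and take independent uniform variables $\xi_{u,i,r}$ on $(0,1)$. For a positive integer $G$ put
\[
W_u(a,G)=\sum_{i=0}^{a-1}\min\{r\ge1:\xi_{u,i,r}>i/G\},
\]
with value $\infty$ when $a>G$. This is the time at which the $a$th new item appears in uniform sampling from $G$ items. It is nondecreasing in $a$ and nonincreasing in $G$.

We realize the sampler by a lookdown construction. Store class $\ell$ of $\cD^{(u)}$ as a list of length $G=N_\ell(u)$, starting from $X_{\ell,1},\dots,X_{\ell,n_\ell}$. Form an infinite sequence by placing entry $a$ of the list at position $W_u(a,G)$, for $a\le G$. At every other position, place a uniformly chosen list entry that has already been used. The first $N_\ell(u+1)$ terms form the next list. Different classes use independent randomness, and an empty class stays empty.

This construction has the law of the sampler. Indeed, suppose that the lists are in independent uniformly random orders, given the data and the unordered samples up to time $u$. In uniform sampling, the order of first appearances is uniform and independent of the pattern of repetitions. The constructed sequences therefore consist of independent uniform draws. The next class sizes do not depend on the orders, so the next sample has the correct law, and its lists are again uniformly ordered.

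Distinct points keep their order of first appearance. Hence
\begin{equation}\label{eq:lookdown}
\text{the set of distinct points of $\cD^{(t)}$ is }\cX\{s(t)\}.
\end{equation}

To count these points, let $\cF_u$ contain the data, the arrays, the randomness used to choose labels, and the list operations before step $u$. Call any adapted sequence $(G_u)$ of positive integers a \emph{size sequence}. For $j\ge1$ set $\lambda_0=j$ and $\lambda_{u+1}=W_u(\lambda_u,G_u)$. Define
\[
s^G(t)=\max\{j:\lambda_u\le G_u\text{ for all }u\le t\},\qquad
\tau(t)=\sum_{u=0}^t\frac1{2G_u}.
\]
The count $s^G(t)$ is nondecreasing in $G$. For $G_u=\max\{N_\ell(u),1\}$, the variable $\lambda_u$ tracks the first copy of $X_{\ell,j}$. Thus $s^G(t)=s_\ell(t)$ while the class is nonempty.

\begin{lemma}\label{lem:count}
For each size sequence there are variables $\zeta_j\ge1/j$ with $\|\zeta_j\|_r\le C_rj^{-1/2}$ for all $r\ge2$, such that the following hold for all $t$.

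(a) Suppose $\zeta_j\le\rho\le1/40$ and $G_u\ge j/\rho^2$ for all $u\le t$. If $s^G(t)\ge j$, then $j\tau(t)\le1+130\rho$. If $s^G(t)<j$, then $j\tau(t)\ge1-9\rho$.

(b) Suppose $G_0\le N$ and $cN\le G_u\le N$ for $1\le u\le t$. If $s=s^G(t)$ and $\zeta_s,\zeta_{s+1}\le\rho\le1/2$, then
\[
|1/s-\tau(t)|\le C_c\{\rho/s+1/G_0+\log(t+2)/N\}.
\]
\end{lemma}

\begin{proof}
Put $\zeta_1=1$. For $j\ge2$ define a chain that stays finite:
\[
a_0=j,\qquad a_{u+1}=W_u(a_u,G_u'),\qquad G_u'=\max(G_u,2a_u).
\]
Then $a_u\le\lambda_u$, with equality up to and including the first $u$ at which $a_u>G_u/2$. Set
\[
D_u=\frac1{a_u}-\frac1{a_{u+1}},\quad \mu_u=\E(D_u\mid\cF_u),\quad
Z_t=\sum_{u<t}(D_u-\mu_u),\quad \zeta_j=\frac1j+j\sup_t|Z_t|.
\]
Condition on $\cF_u$, and write $a=a_u$, $y=a^2/G_u'\le a/2$ and $W=a_{u+1}-a$. The variable $W$ is a sum of independent geometric failure counts, with failure probabilities $i/G_u'\le1/2$ for $i<a$. Hence
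\[
\frac y2\Big(1-\frac1a\Big)\le\E W\le\frac y2\Big(1+\frac{2a}{G'_u}\Big),\qquad \E W^2\le2y+y^2 .
\]
Now $D_u=W/\{a(a+W)\}$ lies between $W/a^2-W^2/a^3$ and $W/a^2$. Also, by Cauchy--Schwarz, $a\mu_u\ge(\E W)^2/\E(aW+W^2)$. It follows that
\begin{equation}\label{eq:onestep}
|2G_u\mu_u-1|\le\frac5j+\frac{2a_u}{G_u},\qquad \mu_u\ge\frac1{40G_u'} .
\end{equation}
When $G_u'\ne G_u$, the first bound holds because $0\le2G_u\mu_u\le2$ and $2a_u>G_u$. The second gives $\mu_u\ge1/(80G_u)$ whenever $a_u\le G_u$.

As a function of $W$, $D_u$ has Lipschitz constant $a^{-2}$. Applying \eqref{eq:ros} to the summands of $W$ gives
\[
\E(|D_u-\mu_u|^r\mid\cF_u)\le C_ra^{-2r}(y+y^{r/2})\le C_rj^{1-3r/2}\mu_u .
\]
Since $\sum_uD_u\le1/j$, \eqref{eq:comp} gives $\|\sum_u\mu_u\|_r\le C_r/j$. Then \eqref{eq:ros} gives $\|\sup_t|Z_t|\|_r\le C_rj^{-3/2}$, which is the moment bound.

(a) Let $v$ be the first $u\le t$ with $a_u>j/\rho$, or $t+1$ if there is none. For $u<v$ we have $|2G_u\mu_u-1|\le7\rho$. If $s^G(t)<j$, some $a_u$ with $u\le t$ exceeds $G_u/2\ge j/\rho$. Therefore
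\[
(1+7\rho)\tau(t)\ge\sum_{u<v}\mu_u=1/j-1/a_v-Z_v\ge(1-2\rho)/j .
\]
If $s^G(t)\ge j$, then $a_u\le G_u$ for $u\le t$. Moreover $\sum_{u<v}\mu_u\le(1+\rho)/j$ and $\sum_{v\le u\le t}\mu_u\le3\rho/j$. Thus $j\tau(t)\le(1+\rho)/(1-7\rho)+120\rho\le1+130\rho$.

(b) For $j=s$ put $v=t+1$. For $j=s+1$ let $v\le t$ be the first index with $a_v>G_v/2$. In both cases $a_u\le G_u$ for $u<v$, so $\tau(v-1)\le40\sum_{u<v}\mu_u\le80/j$. By \eqref{eq:onestep},
\[
|1/j-1/a_v-\tau(v-1)|\le C\rho/j+\sum_{u<v}a_u/G_u^2 .
\]
We also have $1/a_u\ge(v-u)/(80N)-2\rho/j$. Hence $a_u\le160N/(v-u)$ for all but at most $320N\rho/j$ indices. For those indices and for $u=0$, use $a_u\le G_u$. The right side is then at most $C_c\{\rho/j+1/G_0+\log(t+2)/N\}$. The case $j=s$ bounds $\tau(t)$ from above. The case $j=s+1$ bounds it from below, because $1/a_v\le2/G_v$ and $1/s-1/(s+1)\le\rho/s$.
\end{proof}

\subsection{Stability of the iteration}
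Let $h_\ell(t)$ be the harmonic mean of $\pi_\ell(1),\dots,\pi_\ell(t)$ when $\ell\in S$, and their arithmetic mean when $\ell\notin S$. Then $|h(t)|\le1$. Put
\[
\sigma(t)=\frac{t\,s(t)}{2N},\qquad \tau_\ell(t)=\sum_{u=0}^t\frac1{2N_\ell(u)}\in(0,\infty].
\]
For $\ell\in S$ we have $\tau_\ell(t)=1/(2n_\ell)+t/\{2Nh_\ell(t)\}$.

Call a point of $\cD^{(t)}$ \emph{light} if it has fewer than $k$ copies. Let $\Delta_\ell(t)$ be the fraction of test points whose nearest neighbor in $\cD^{(t)}$ is a light point of class $\ell$. For $k=1$ this is zero. For convenience we run the sampler for one step beyond $T$.

\begin{proposition}\label{prop:stable}
Fix an identifiable model and $\varepsilon>0$. There are constants $c,K,\Gamma>0$, with $\Gamma$ independent of $p$, such that the following holds. If $J\ge K$, $m\ge K\log n$ and $T\ge\nu$, then on an event $\cG$ of probability at least $1-K/J$:

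(i) for $0\le t\le T$ and $\ell\in S$,
\[
\frac{cN}{t+\nu}\le s_\ell(t)\le\frac{KN}{t+\nu},\qquad
\pi_\ell(t+1)\ge c,\qquad
s_\ell(t)\ge\frac{np_\ell}{6400(1+t/\nu)^\Gamma};
\]

(ii) for $K\nu\le t\le T$, \ $|h(t)-q|+|\sigma(t)-q|+|\pi(t+1)-q|\le\varepsilon$.
\end{proposition}

\begin{proof}
We choose constants in the order $\varepsilon_0,\rho,\rho_1,\Gamma,K_1,H,\delta,K$. Here $\varepsilon_0,\rho,\rho_1,\delta$ are small, with $\rho_1\le\rho$, and the others are large. In this proof the constants in $O(\cdot)$ depend only on $k,L,q$. Let $\cG_0$ be the event on which:
\begin{itemize}
\item $n_\ell\ge np_\ell/2$ for all $\ell$;
\item $\zeta_j\le\theta$ for all $j\ge\delta J$, for each class and for both size sequences $\max\{N_\ell(u),1\}$ and $N_\ell(u)+\lceil\rho_1N\rceil$;
\item the bounds in Lemma~\ref{lem:nn}(b) hold;
\item for $t\le T$, each $\pi_\ell(t+1)$ is within $\theta$ of its conditional mean given $\cD^{(t)}$ and the test data.
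\end{itemize}
By Hoeffding's inequality, the last condition fails with probability at most $2L(T+1)\exp(-2TJ^{1-2\kappa})$. The moment bound on $\zeta_j$ handles the second condition by a union bound. Thus $\pr(\cG_0^c)\le C/J$. Steps 1--4 take place on $\cG_0$.

\smallskip\noindent\emph{Step 1: upper bounds on the counts.}
Let $\bar\pi_\ell$ be the arithmetic mean of $\pi_\ell(1),\dots,\pi_\ell(t)$. By convexity, the enlarged size sequence has $\tau(t)\ge t/\{2N(\bar\pi_\ell+2\rho_1)\}$. Apply Lemma~\ref{lem:count}(a) with tolerance $\rho_1$ and
\[
j=\lceil(1+131\rho_1)2N(\bar\pi_\ell+2\rho_1)/t\rceil .
\]
Its hypotheses hold once $t\le T$ exceeds a constant multiple of $\rho_1^{-3}$. For these $t$ we obtain $s_\ell(t)<j$, so
\begin{equation}\label{eq:upper}
\sigma_\ell(t)\le\bar\pi_\ell+O(\rho_1)\quad\text{for every }\ell .
\end{equation}
Since also $|s(t)|\le n$, we have $|s(t)|\le C_1N/(t+\nu)$ for all $t\le T$, where $C_1$ depends only on $\rho_1$ and $L$.

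\smallskip\noindent\emph{Step 2: the harmonic mean relation.}
Call $t\le T$ \emph{admissible} if $\tau_\ell(u)\le H(u+\nu)/N$ for all $u\le t$ and $\ell\in S$. Fix such a $t$ and $\ell\in S$. Then $\tau_\ell(t)\le2H/J$, so for small $\delta$ every index $j$ used in this step is at least $\delta J$.

We have $N_\ell(u)\ge1/\{2\tau_\ell(t)\}$ for $u\le t$. Lemma~\ref{lem:count}(a), with tolerance $1/40$ and $j=\lfloor1/\{3200\tau_\ell(t)\}\rfloor$, gives
\begin{equation}\label{eq:crude}
s_\ell(t)\ge1/\{6400\tau_\ell(t)\}.
\end{equation}
Hence $s(t)\in\cK_\delta$ and $s_\ell(t)\ge\delta J$ for small $\delta$. Write $M_\ell=M_\ell\{s(t)\}\ge q_\ell\delta$. For large $K$, Lemma~\ref{lem:nn} gives $\Phi_\ell\{s(t)\}=M_\ell\{1+O(\rho_1)\}$. By \eqref{eq:lookdown}, the conditional mean of $\pi_\ell(t+1)$ is at least $\Phi_\ell/k$ and at least $\Phi_\ell-\Delta_\ell(t)$. Therefore
\begin{equation}\label{eq:pilower}
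\pi_\ell(t+1)\ge\max\big[M_\ell/(2k),\ \{1-O(\rho_1)\}M_\ell-\Delta_\ell(t)\big].
\end{equation}
Combining this with \eqref{eq:jensen}, Step 1 and \eqref{eq:crude}, we find $\Gamma\ge1$, independent of $H$ and $p$, such that
\begin{equation}\label{eq:growth}
\frac1{2N_\ell(t+1)}\le\frac{k|s(t)|}{q_\ell Ns_\ell(t)}\le\frac{\Gamma\tau_\ell(t)}{t+\nu},
\qquad
\tau_\ell(u)\le\frac{(1+u/\nu)^\Gamma}{np_\ell}\quad(u\le t+1).
\end{equation}
The second bound follows by iterating the first.

Put $K_0=4\Gamma/\rho_1^2$. If $K_0\nu\le u\le t+1$, then \eqref{eq:growth} gives $1/N_\ell(u)\le\rho_1^2\tau_\ell(t)/2$. For smaller $u$ it gives $1/N_\ell(u)\le2(1+K_0)^\Gamma/(np_\ell)$, while $\tau_\ell(t)\ge t/(2N)$. So there is $K_1$, independent of $H$, such that
\[
\max_{u\le t+1}1/N_\ell(u)\le\rho_1^2\tau_\ell(t)/2\qquad\text{for admissible }t\ge K_1\nu .
\]
For $t'\in\{t,t+1\}$, apply Lemma~\ref{lem:count}(a) to $j=\lfloor(1-10\rho_1)/\tau_\ell(t')\rfloor$ and $j=\lceil(1+131\rho_1)/\tau_\ell(t')\rceil$. It gives $s_\ell(t')\tau_\ell(t')=1+O(\rho_1)$. Consequently
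\begin{equation}\label{eq:harm}
\sigma_\ell(t)=h_\ell(t)\{1+O(\rho_1)\},\qquad s_\ell(t+1)\ge\{1-O(\rho_1)\}s_\ell(t).
\end{equation}
We take $K_1$ large enough that \eqref{eq:upper} also holds for these $t$.

\smallskip\noindent\emph{Step 3: a Lyapunov function.}
For $\ell\in S$ put $r_\ell(t)=h_\ell(t)/\pi_\ell(t+1)$. By \eqref{eq:jensen}, \eqref{eq:upper}, \eqref{eq:pilower} and \eqref{eq:harm}, $r_\ell(t)=O(1)$ for admissible $t\ge K_1\nu$. Let $t_0=\lceil K_1\nu\rceil+1$. Call $t\in[t_0,T]$ \emph{bad} if, for some $\ell\in S$,
\[
N_\ell(t)\ge\max\{2k,\rho N_\ell(t+1)\}\quad\text{and}\quad\Delta_\ell(t)>\rho\,\Phi_\ell\{s(t)\}.
\]
Let $t\ge t_0$ be admissible and not bad. Admissibility gives $N_\ell(t)\ge J/(4H)\ge2k$. So for each $\ell\in S$, either $\Delta_\ell(t)\le\rho\Phi_\ell$, or $\pi_\ell(t)<\rho\pi_\ell(t+1)$. In the second case $r_\ell(t)\le2\rho r_\ell(t-1)$, because $h_\ell(t)\le2h_\ell(t-1)$. In both cases
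\begin{equation}\label{eq:r}
r_\ell(t)\le1/R_\ell\{\sigma(t)\}+O(\rho).
\end{equation}
On $\{h\ge0:|h|\le1\}$ define
\[
V(h)=\sum_{\ell\in S}q_\ell\log\frac{q_\ell}{h_\ell}-\frac{1-|h|}2
\ \ge\ \sum_{\ell\in S}\Big(q_\ell\log\frac{q_\ell}{h_\ell}-q_\ell+h_\ell\Big)+\sum_{\ell\notin S}h_\ell .
\]
Thus $V\ge0$, small $V$ forces $h$ close to $q$, and bounded $V$ keeps $h_\ell$ away from zero on $S$. The updates are
\[
h_\ell(t+1)=\frac{h_\ell}{1+(r_\ell-1)/(t+1)}\quad(\ell\in S),\qquad
h_\ell(t+1)=h_\ell+\frac{\pi_\ell-h_\ell}{t+1}\quad(\ell\notin S),
\]
where $h=h(t)$, $r=r(t)$ and $\pi=\pi(t+1)$. Expanding, and using $h_\ell(1-r_\ell)=\pi_\ell-h_\ell-(h_\ell-\pi_\ell)^2/\pi_\ell$, we get
\[
V\{h(t+1)\}-V\{h(t)\}=\frac{\Psi+O(1/t)}{t+1},\qquad
\Psi=\sum_{\ell\in S}q_\ell r_\ell-|h|-\frac{1-|h|}2-\frac12\sum_{\ell\in S}\frac{(h_\ell-\pi_\ell)^2}{\pi_\ell}.
\]

We claim that there is $c_2>0$ such that, for small $\rho$, the relations \eqref{eq:upper}, \eqref{eq:harm}, \eqref{eq:r} and $V(h)\ge\varepsilon_0$ force $\Psi\le-2c_2$. Otherwise there is a sequence of vectors satisfying these relations with $\rho\to0$ and $\liminf\Psi\ge0$. Pass to limits $h^*,\sigma^*,\pi^*,r^*$. Then $\sigma^*\le h^*$. Put $c_\ell^*=\int_{\{f_\ell>0\}} f_\ell f_{\sigma^*}/f_q$. Fatou's lemma and \eqref{eq:jensen} give $r_\ell^*\le1/R_\ell(\sigma^*)\le c_\ell^*$. Hence
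\[
\sum_{\ell\in S}q_\ell r_\ell^*\le\sum_{\ell\in S}q_\ell c_\ell^*=\int_{\{f_q>0\}}f_{\sigma^*}\le|\sigma^*|\le|h^*| .
\]
Since $\liminf\Psi\ge0$, equality holds throughout, $|h^*|=1$, and $\pi^*=h^*$ on $S$. Equality in Jensen's inequality means that $f_{\sigma^*}/f_q=c_\ell^*$ almost surely under $f_\ell$. As $f_{\sigma^*}$ vanishes off $\{f_q>0\}$, we obtain $f_{\sigma^*}=\sum_{\ell\in S}c_\ell^*q_\ell f_\ell$.

Let $v_\ell=\sigma_\ell^*-c_\ell^*q_\ell$ on $S$, and $v_\ell=\sigma_\ell^*$ off $S$. For small $\lambda>0$, the vector $q+\lambda v$ is a probability vector with mixture $f_q$. Identifiability gives $v=0$. If $c_\ell^*>0$, then $h_\ell^*>0$, so $c_\ell^*=r_\ell^*=h_\ell^*/\pi_\ell^*=1$. Since $\sum_{\ell\in S}c_\ell^*q_\ell=1$, every $c_\ell^*$ equals one. Thus $h^*=q$, which contradicts $V\ge\varepsilon_0$ and proves the claim.

We always have $\Psi\le O(1)$. So for large $K_1$, every admissible $t\ge t_0$ that is not bad satisfies
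\begin{equation}\label{eq:drift}
V\{h(t+1)\}\le\max\big[V\{h(t)\}-c_2/(t+1),\ 2\varepsilon_0\big].
\end{equation}

\smallskip\noindent\emph{Step 4: induction.}
If $H\ge(K_1+3)^\Gamma/\min_\ell p_\ell$, then \eqref{eq:growth} shows inductively that all $t\le\min(t_0,T)$ are admissible. When $t_0\le T$, it also bounds $V\{h(t_0)\}$ by a constant independent of $H$. As long as \eqref{eq:drift} applies, we therefore have $h_\ell(t+1)\ge h_0$ on $S$, with $h_0>0$ independent of $H$. Taking also $H\ge1/h_0$ makes $t+1$ admissible. Thus all times up to and including the first bad time are admissible.

Let $\cG$ be the event that $\cG_0$ holds and there is no bad time. On $\cG$, part (i) follows from Steps 1 and 2. By \eqref{eq:drift}, $V\{h(t)\}\le2\varepsilon_0$ once $t/\nu$ exceeds a constant. Then $h(t)$, $\sigma(t)$ and $M\{\sigma(t)\}$ are as close to $q$ as we wish. One step later, \eqref{eq:pilower} gives $\pi_\ell(t)\ge q_\ell/(4k)>\rho$ on $S$. As $t$ is not bad, $\Delta_\ell(t)\le\rho\Phi_\ell$, and so $\pi_\ell(t+1)\ge\{1-O(\rho)\}M_\ell$ on $S$. Since $\pi(t+1)$ is a probability vector, this proves (ii).

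\smallskip\noindent\emph{Step 5: bad times are unlikely.}
Suppose that $t$ is the first bad time, and let $\ell$ be the first class responsible. Condition on the data, the unordered samples up to time $t$, and the class sizes at time $t+1$. Each light point of class $\ell$ is lost at the next step with probability at least
\[
\{1-k/N_\ell(t)\}^{N_\ell(t)/\rho}\ge e^{-2k/\rho}=:2c_\rho .
\]
So, with conditional probability at least $c_\rho$, the lost points of this class are the nearest neighbors of a fraction at least $c_\rho\Delta_\ell(t)>c_\rho\rho\Phi_\ell$ of the test points. On $\cG_0$, however, $t$ is admissible, and the lost points are the $X_{\ell,i}$ with $s_\ell(t+1)<i\le s_\ell(t)$. By \eqref{eq:harm} and Lemma~\ref{lem:nn}(b), that fraction is $O(\rho_1)\Phi_\ell$. Choose $\rho_1$ so small that the two bounds are incompatible. A bad time then exists with probability at most $\pr(\cG_0^c)/c_\rho$.
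\end{proof}

In the remaining proofs, conditional expectations given the past refer to the data and the unordered samples.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Sufficiency.} Proposition~\ref{prop:stable} gives $\pi(T)\to q$ and $s(T)/(2J)\to q$. Let $w_i(t)$ be the share of training point $i$ within its class in $\cD^{(t)}$, set to zero if the class is empty. For $\ell\in S$, the sum of $w_i(t)^2$ over class $\ell$ increases in conditional mean by at most $1/N_\ell(t+1)$. Stop before $\pi_\ell$ first falls below $c$. The stopped sum has mean $O(1/n+1/J)$ at time $T$, and stopping occurs with probability tending to zero. The classes outside $S$ have vanishing total proportion. So the $r$ draws are distinct training points with probability tending to one.

For distinct $i_1,\dots,i_r$, the factorial moments of the multinomial law show that $\prod_jw_{i_j}(t)$ is a supermartingale. Given the data, the probability that these points are drawn and $|\pi(T)-q|\le\varepsilon$ is therefore at most $\prod_j(q_{Y_{i_j}}+\varepsilon)/n_{Y_{i_j}}$, where $Y_i$ is the label of point $i$. Sum over distinct indices and average over the features given the labels. Outside an event of vanishing probability, the law of the draws is dominated by the measure with density $\prod_j(q_{y_j}+\varepsilon)f_{y_j}(x_j)$. Its total variation distance from $Q^{\otimes r}$ is thus at most $(1+L\varepsilon)^r-1+o(1)$. Let $\varepsilon\to0$.

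\smallskip\noindent\emph{Necessity of $J\to\infty$.} Take $\ell\in S$ and a set $F$ of $f_\ell$ mass $1/2$. Let $x_t$ be the proportion of class $\ell$ of $\cD^{(t)}$ lying in $F$, set to zero if the class is empty. Binomial sampling with at most $N$ draws gives
\begin{equation}\label{eq:het}
\E\{x_T(1-x_T)\}\le(1-1/N)^T/4\le e^{-1/J}/4 .
\end{equation}
Consistency with $r=2$ implies $P_Tg\to Qg$ in $L^2$ for every bounded $g$. Then $x_T\to1/2$ in probability, and \eqref{eq:het} forces $J\to\infty$.

\smallskip\noindent\emph{Necessity of $J/n\to0$.} Suppose $T\le K_2\nu$ along a subsequence, with $K_2\ge1$. Take $q$ uniform, linearly independent densities with $f_1\le2f_2$, and $p_2\ge1/2$. Apply the last bound of Proposition~\ref{prop:stable}(i) with horizon $\lceil K_2\nu\rceil$. With probability tending to one, $\cD^{(T-1)}$ contains $X_{2,1},\dots,X_{2,\lceil c_3n\rceil}$, where $c_3>0$ does not depend on $p$. Its class 1 points are among the first $2np_1$ of their array.

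A given $X_{1,i}$ is closer to a test point than the $k$th nearest of these class 2 points with probability at most $2k/(c_3n)$. The test point can produce label 1 only if this happens for some $i$. Hence $\limsup\E\pi_1(T)\le4kp_1/c_3$ along the subsequence. This is less than $q_1$ when $p_1$ is small. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
\emph{Part (a).} Apply Proposition~\ref{prop:stable} with a small fixed $\varepsilon$ and $K\ge3$, and put $t_1=\lceil K\nu\rceil$. We may assume its hypotheses and $T>t_1$, since otherwise the bound is trivial. Let
\[
\omega_t=\omega+(\nu/t)\log(t/\nu),\qquad \Delta(t)=\sum_\ell\Delta_\ell(t).
\]
On $\cG$, Lemma~\ref{lem:count}(b) gives
\begin{equation}\label{eq:fine}
\sigma(t)=h(t)+O(\omega_t),\qquad t_1\le t\le T .
\end{equation}
For $t_1\le t<T$ it follows that $s_\ell(t+1)/s_\ell(t)=1-O(\omega_t)$. Let $\Lambda_t$ be the fraction of test points whose nearest neighbor in $\cD^{(t)}$ is lost at the next step. By Lemma~\ref{lem:nn}(b), $\Lambda_t=O(\omega_t)$ on $\cG$. Whenever $\min_\ell\pi_\ell(t)\ge c$, each light point is lost with probability bounded below, so $\Delta(t)\le C\,\E(\Lambda_t\mid\text{past})$. Therefore
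\[
\E\{\Delta(t)^21_\cG\}\le C\,\E\Lambda_t^2\le C(\omega_t^2+1/J)\le C\omega_t^2 .
\]
On $\cG$ we have $|s(t)|\ge J$ and $s_\ell(t)\ge q_\ell|s(t)|/2$. The definition of $b$ and \eqref{eq:fine} thus give
\[
\pi(t+1)=M\{h(t)\}+O\{\omega_t+\Delta(t)\}.
\]

Put $z_\ell(t)=q_\ell/h_\ell(t)-1$ and $y_\ell(t)=q_\ell/\pi_\ell(t)-1$. Then $z(t)$ is the average of $y(1),\dots,y(t)$. Since $f_h/f_q=\sum_j\eta_j/(1+z_j)$, the map $M$ is smooth near $q$, and
\[
q_\ell/M_\ell(h)-1=z_\ell-(Az)_\ell+O(|z|^2).
\]
Thus $y(t+1)=(I-A)z(t)+O\{|z(t)|^2+\omega_t+\Delta(t)\}$. For $v_t=\{\sum_\ell q_\ell z_\ell(t)^2\}^{1/2}1_\cG$ we obtain
\begin{equation}\label{eq:rec}
v_{t+1}\le\Big(1-\frac\gamma{t+1}\Big)v_t+\frac{C_2v_t^2+C\{\omega_t+\Delta(t)1_\cG\}}{t+1},
\end{equation}
where $C_2$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C_2v_t\le\gamma/4$.

For $0<g<1$ we have $\prod_{i=u+1}^t(1-g/i)\le C(u/t)^g$ and
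\[
\sum_{u=t_1}^t(u/t)^g\,\omega_u/u\le C\{(\nu/t)^g+\omega\}.
\]
First absorb the quadratic term in \eqref{eq:rec} and take $L^2$ norms. With $g=3\gamma/4$ this gives $\|v_t\|_2\le C\{(\nu/t)^{3\gamma/4}+\omega\}$. Next take expectations in \eqref{eq:rec} and insert this bound in the quadratic term. Because $3\gamma/2>\gamma$, we get $\E v_t\le C\{(\nu/t)^\gamma+\omega\}$. The expansion of $y(T)$ and $\pr(\cG^c)\le K/J$ complete part (a).

When $k=1$ we have $\Delta=0$, and the same argument applies pathwise. On $\cG$, for $t_1\le t\le T$,
\begin{equation}\label{eq:path}
|z(t)|+|\sigma(t)-q|\le C\{(\nu/t)^\gamma+\omega\},\qquad |\pi(T)-q|\le C\{(\nu/T)^\gamma+\omega\}.
\end{equation}
This proves the upper bound in (b). For the lower bound we must show that the initial error does not cancel. Assume $p_1<q_1$, and put $e(t)=q_1-\pi_1(t)$.

\begin{lemma}\label{lem:early}
Suppose Assumption~\ref{as:1} holds, $L=2$, $k=1$, $p_1<q_1$ and $m/\log n\to\infty$. There is $c_4\in(0,1)$ such that, for every fixed $K_2\ge1$, with probability tending to one,
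\[
e(t)\ge c_4(1+K_2)^{c_4-1}\qquad\text{for all }1\le t\le K_2\nu .
\]
\end{lemma}

\begin{proof}
Use Proposition~\ref{prop:stable}(i) with horizon $\lceil K_2\nu\rceil$. Its constants, and the constants $c,C$ below, do not depend on $K_2$. All $o_P$ terms are uniform in $t\le K_2\nu$.

For a given class, let $U_u(a)$ count the list entries used in the first $a$ terms of the sequence formed at step $u$. Then $s_\ell(t)=U_0\circ\dots\circ U_t(\infty)$. Given $G=N_\ell(u)$, this occupancy count has mean $G\{1-(1-1/G)^a\}$ and variance at most $G$. By monotonicity, $U_u(a)=G(1-e^{-a/G})+o_P(G)$ uniformly in $a$. In reciprocal variables the limiting map is
\[
\psi(v,\beta)=\frac{\beta}{1-e^{-\beta/v}},\qquad\psi(0,\beta)=\beta .
\]
It is homogeneous of degree one. With $x=\beta/v$,
\[
\psi\ge v+\frac\beta2,\qquad \partial_\beta\psi\ge\frac12,\qquad
e^{-x^2/12}\le\partial_v\psi=\Big\{\frac{x/2}{\sinh(x/2)}\Big\}^2\le1 .
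\]
Put $\beta_\ell(u)=q_\ell/N_\ell(u)$. By passing to subsequences, we may assume that $\nu$ is bounded or that $\nu\to\infty$.

If $\nu$ is bounded, define $v_\ell(t+1)=0$ and $v_\ell(u)=\psi\{v_\ell(u+1),\beta_\ell(u)\}$, and put $v_\ell=v_\ell(1)$. If $\nu\to\infty$, put $v_\ell=\sum_{u=1}^t\beta_\ell(u)/2$. In both cases
\[
q_\ell/\{U_1\circ\dots\circ U_t(\infty)\}=v_\ell+o_P(1/n).
\]
In the first case this follows from finitely many occupancy approximations. In the second it follows from Lemma~\ref{lem:count}(b) started at generation one, since $\log(K_2\nu+2)/N=o(1/n)$. One more occupancy step gives
\[
q_\ell/s_\ell(t)=\psi\{v_\ell,\beta_\ell(0)\}+o_P(1/n),\qquad v_\ell\ge ct/N .
\]

Suppose inductively that $e(1),\dots,e(t)\ge0$, and let $E_t=\nu+\sum_{u=1}^te(u)$. For $1\le u\le t$,
\[
\beta_1(u)-\beta_2(u)=\frac{e(u)}{N\pi_1(u)\pi_2(u)}\ge\frac{e(u)}N .
\]
It follows that $v_1-v_2\ge c\sum_{u\le t}e(u)/N$. This is immediate in the second case. In the first, $\beta/v\le C/(t-u)$ at step $u<t$, so the products of the derivatives $\partial_v\psi$ are bounded below.

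With probability tending to one, $\beta_1(0)-\beta_2(0)\ge c/n$. If $t<\nu$, then $E_t/N\le2/n$. If $t\ge\nu$, then $\partial_v\psi\ge c$ in the last step. Either way,
\[
q_1/s_1(t)-q_2/s_2(t)\ge cE_t/N .
\]
Multiplying by $s_1s_2/|s|$ gives $q_1-w_1\ge cE_t/(t+\nu)$, where $w=s(t)/|s(t)|$. Direct calculation shows that
\[
q_1-M_1(w)=(q_1-w_1)\int\frac{f_1f_2}{f_w}\ge(q_1-w_1)\int\min(f_1,f_2).
\]
Now $\pi_1(t+1)=M_1(w)+o_P(1)$, and $E_t/(t+\nu)\ge1/(1+K_2)$. So $e(t+1)\ge c_4E_t/(t+\nu)$ for some $c_4\in(0,1)$, which continues the induction. Finally, $E_{t+1}\ge E_t\{1+c_4/(t+\nu)\}$ yields $E_t\ge\nu(1+t/\nu)^{c_4}$. The claim follows.
\end{proof}

\emph{Lower bound in part (b).} Let $\bar z=z_1-z_2$. As a function of $z$, the difference $q_1/M_1(h)-q_2/M_2(h)$ is smooth and vanishes when $z_1=z_2$. Its gradient at zero is $(1-\gamma)(1,-1)$. Hence on $\cG$,
\begin{align}
y_1(t+1)-y_2(t+1)&=\{1-\gamma+O(|z(t)|)\}\bar z(t)+O(\omega_t),\label{eq:ydiff}\\
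\bar z(t+1)&=\Big\{1-\frac{\gamma+O(|z(t)|)}{t+1}\Big\}\bar z(t)+O(\omega_t/t).\notag
\end{align}
By \eqref{eq:path}, $\sum_{t=t_1}^T|z(t)|/t\le C+C\omega\log(T/\nu)\le C$. The product of the coefficients in the recursion, from $u$ to $T-2$, is therefore between two positive constant multiples of $(u/T)^\gamma$.

Start the recursion at $t_2=\lfloor K_2\nu\rfloor$, with $K_2$ large. Since $y_1-y_2=e/(\pi_1\pi_2)$, Lemma~\ref{lem:early} gives $\bar z(t_2)\ge c_4(1+K_2)^{c_4-1}$. With probability tending to one,
\[
(T/\nu)^\gamma\bar z(T-1)\ge cK_2^{\gamma-1+c_4}-CK_2^{\gamma-1}\log K_2-C\omega(T/\nu)^\gamma,
\]
where $c,C$ do not depend on $K_2$. Fix $K_2$ so large that the first term is at least twice the second. The third tends to zero. Now \eqref{eq:ydiff} at $t=T-1$ gives $e(T)\ge c(\nu/T)^\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:clt} and Corollary \ref{cor:best}}
Let $\bar g_\ell(t)$ be the average of $g$ over class $\ell$ of $\cD^{(t)}$. Stop before any $\pi_\ell$ falls below $c$, which happens by time $T$ with probability tending to zero. The $\bar g_\ell$ are martingales with conditionally uncorrelated increments. Given the next class sizes, the variance of an increment is the current within-class variance of $g$ divided by $N_\ell(t+1)$. Its fourth moment is $O(N^{-2})$.

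Doob's inequality, applied to $g$ and $g^2$, shows that the within-class variance converges to $\var_{f_\ell}\{g(X,\ell)\}$, uniformly in $t\le T$. Moreover,
\[
J\sum_{t=1}^T1/N_\ell(t)=1/h_\ell(T)\to1/q_\ell .
\]
After scaling by $J^{1/2}$, the fourth moments sum to $O(1/T)\to0$. Convergence of the conditional variances and this Lyapunov condition give the martingale central limit theorem \citep[Corollary 3.1]{heyde}. The variables $J^{1/2}\{\bar g_\ell(T)-\bar g_\ell(0)\}$ thus have independent normal limits, with variances $\var_{f_\ell}\{g(X,\ell)\}/q_\ell$. The error in $\bar g_\ell(0)$ is $O_P(n^{-1/2})=o_P(J^{-1/2})$. Multiplying by $\pi_\ell(T)\to q_\ell$ and summing proves Theorem~\ref{thm:clt}.

The upper bound in Corollary~\ref{cor:best} follows from Theorems~\ref{thm:rate}(a) and~\ref{thm:clt}, with $\kappa$ close to $1/2$. For the lower bound, assume $\varepsilon<1/3$. Choose $F$ of $f_1$ mass $1/2$, and put $g_1=1_{\{y=1\}}$ and $g_2=g_1\{1_F(x)-1/2\}$. Write $J_*=n^{2\gamma/(1+2\gamma)+\varepsilon}$. Every subsequence has a further subsequence of one of four types.
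\begin{itemize}
\item If $J/n$ is bounded below, Lemma~\ref{lem:early} keeps the error for $g_1$ away from zero.
\item If $J/n\to0$ and $J\ge J_*$, then $\omega=o\{(J/n)^\gamma\}$ for $\kappa$ close to $1/2$. Theorem~\ref{thm:rate}(b) gives the claim for $g_1$.
\item If $J\to\infty$ and $J\le J_*$, Theorem~\ref{thm:clt} gives the claim for $g_2$.
\item If $J$ is bounded, \eqref{eq:het} shows that the two errors cannot both tend to zero in probability. \qed
\end{itemize}

\subsection{Proof of Theorem \ref{thm:risk}}
We may assume that $J$, $n/J$ and $m/\log n$ exceed large constants. For one run, let $\widehat C$ be the nearest neighbor rule on $\cD^{(T)}$. Let $C^*$ be the nearest neighbor rule on $\cX(s^*)$, where $s_\ell^*=\lceil2Jq_\ell\rceil$.

Given class counts with $n_\ell\ge np_\ell/2$, the conditional probability of $C^*(x)=\ell$ given the data is a generalized $U$-statistic with mean $\varphi_\ell(s^*,x)$. In its Hoeffding decomposition, averaging over subsamples multiplies the variance of the component of order $(i_1,\dots,i_L)\ne0$ by
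\[
\prod_j\binom{s_j^*}{i_j}\Big/\binom{n_j}{i_j}\le\max_j s_j^*/n_j .
\]
Its variance is therefore at most $CJ/n$. The condition on the counts fails with probability $O(1/n)$.

The excess risk of a plurality vote is at most the sum over classes of the $L^1(f_q)$ distances between the vote fractions and the $\eta_\ell$. Hence, for a fresh test point $X$,
\[
\mathcal E\le C\big[B^{-1/2}+(J/n)^{1/2}+\pr\{\widehat C(X)\ne C^*(X)\}\big]+\sum_\ell\int|\varphi_\ell(s^*,\cdot)-\eta_\ell|f_q .
\]
By Lemma~\ref{lem:nn}(a), the last term tends to zero, and it is $O(J^{-\alpha/d})$ in case (b).

For $\varepsilon>0$ put $s_\ell^+=\lceil2J(q_\ell+\varepsilon)\rceil$ and $s_\ell^-=\lfloor2J\max(q_\ell-\varepsilon,0)\rfloor$. If $|\sigma(T)-q|\le\varepsilon$, then by \eqref{eq:lookdown} both rules use point sets lying between $\cX(s^-)$ and $\cX(s^+)$. They agree whenever the nearest neighbor of $X$ in $\cX(s^+)$ belongs to $\cX(s^-)$. Exchangeability within each class gives
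\[
\pr\{\widehat C(X)\ne C^*(X)\}\le\pr\{|\sigma(T)-q|>\varepsilon\}+C(\varepsilon+1/J)+\sum_{\ell\notin S}\varphi_\ell(s^+).
\]
For (a), the first term tends to zero by Theorem~\ref{thm:main}. The sum tends to $\sum_{\ell\notin S}M_\ell(q_1+\varepsilon,\dots,q_L+\varepsilon)$, which vanishes as $\varepsilon\to0$. For (b) the sum is empty. Take $\varepsilon=C\{(J/n)^\gamma+\omega\}$, so that the first term is at most $K/J$ by \eqref{eq:path}. Since $b(J)=O(J^{-\alpha/d})$, the bound follows. \qed

\end{document}
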